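# Batch-Size Invariance Characterizes Proportional Hazards: A Converse Theory for Mini-batch Deep Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Cox models are trained on partial likelihoods computed within mini-batches. Under proportional hazards, the population minimizer of this loss is known to be the same for every batch size. We ask whether this can happen for any other survival distribution. For arbitrary covariates and hazards bounded above and below, we prove that it cannot: if the minimizers agree on a set $S$ of batch sizes with $\sum_{s\in S}1/s=\infty$, then the hazards are proportional. The condition on $S$ cannot be weakened in general. Outside the Cox model the batch size is therefore part of the estimand, and it can reverse the sign of a treatment effect any finite number of times. For two-arm trials we determine exactly which sets of batch sizes suffice. In particular, agreement at $2,4,8,\dots$ forces proportional hazards unless the common fitted hazard ratio is $1/2$, $1$ or $2$, and all three exceptions occur. The characterization also yields an omnibus test built from mini-batch gradients.

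## 1 Introduction

The Cox model (Cox, 1972) and its neural network version (Cox-NN) are commonly fitted by stochastic gradient descent, with risk sets formed inside each mini-batch (Kvamme et al., 2019; Tarkhan and Simon, 2024). The expected loss then depends on the batch size $s$. Zeng, Tang, Ren and Ding (2024) developed the theory of the resulting mini-batch maximum partial likelihood estimator (mb-MPLE). They start from the fact that, under proportional hazards, the true log relative risk minimizes the expected loss for every $s\ge2$. This is what allows the batch size to be treated as a computational setting.

Hazards are often not proportional, and a flexible network does not repair this, because its output does not depend on time. We therefore ask: *for which survival distributions is the learned function independent of the batch size?*

The limit of the full partial likelihood estimator under misspecification is well understood (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). For nested case-control sampling, the limit can differ from the cohort limit and vary with the number of controls (Xiang and Langholz, 1999; Nuño and Gillen, 2021). Iashchinskaia and Gladin (2026) avoid the batch-dependent objective by approximating the full one. None of these works determines when such dependence must occur.

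Checking a model by comparing differently weighted fits is also a classical idea (Gill and Schumacher, 1987; Lin, 1991). Buja et al. (2019) formulate correct specification as invariance under reweighting of the covariates. There the analyst chooses the weights. Mini-batching supplies only one sequence of weights, and these depend jointly on time, on the covariates and on the fitted function. To our knowledge, whether they detect every violation of proportional hazards has not been studied.

We make three contributions.

- We identify the target of the mb-MPLE without assuming the Cox model. Its sign can follow any prescribed finite pattern as $s$ varies, even in a trial with no loss to follow-up.
- We prove that invariance over a set $S$ with $\sum_{s\in S}1/s=\infty$ is equivalent to proportional hazards. No smoothness is required, and the covariate distribution is arbitrary.
- We study sparse sets such as the powers of two. Here the answer depends on the arithmetic of the fitted relative risks, and we settle it completely for two arms.

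Section 2 defines the target. Section 3 gives the characterization and the test, Section 4 treats sparse sets, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Background and Problem Setup

### 2.1 The Mini-batch Loss without the Cox Model

Let $X\in\mathbb R^d$ have any law $P$ other than a point mass. Let $T^*$ and $C^*$ be the failure and censoring times, and let follow-up end at $\tau<\infty$. We observe i.i.d. copies of $(X,T,\Delta)$, where $T=\min(T^*,C^*,\tau)$ and $\Delta=I(T^*\le C^*\wedge\tau)$. We assume:

- **(A1)** $T^*$ and $C^*$ are independent given $X$.
- **(A2)** On $[0,\tau]$ they have measurable conditional hazards satisfying $M^{-1}\le\lambda(t|x)\le M$ and $0\le\lambda_C(t|x)\le M$, for some $M<\infty$.

The loss uses only ranks, so it is enough that (A2) holds after a monotone change of time. Put $Y(t)=I(T\ge t)$ and $y(t,x)=\mathbb P(T\ge t\mid X=x)$. Then $y\ge\delta:=e^{-2M\tau}$. We say that *hazards are proportional* if $\lambda(t|x)=\lambda_0(t)e^{f_0(x)}$ almost everywhere, for some $\lambda_0$ and $f_0$.

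The loss on a batch of size $s\ge2$ is

$$L^{(s)}_{Cox}(f)=\frac1s\sum_{i=1}^s\Delta_i\Big[\log\sum_{j=1}^sY_j(T_i)e^{f(X_j)}-f(X_i)\Big].$$

Write $L_0^{(s)}$ for its expectation and $L_n^{(s)}$ for its average over all size-$s$ subsets of $n$ observations. The mb-MPLE $\tilde f_n^{(s)}$ minimizes $L_n^{(s)}$ over a class $\mathcal F_n$ of networks. Adding a constant to $f$ changes none of these losses, so we identify functions that differ by a constant or on a null set.

### 2.2 The Target at Batch Size $s$

For bounded $f$, put $w=e^f$ and

$$\kappa_s(t;\beta)=\mathbb E\Big[\frac1{\beta+\sum_{j=3}^sY_j(t)w(X_j)}\Big]=\int_0^\infty e^{-\beta u}\big\{\mathbb Ee^{-uY(t)w(X)}\big\}^{s-2}du. \tag{2.1}$$

Abbreviate $w_i=w(x_i)$, $y_i=y(t,x_i)$ and $\lambda_i=\lambda(t|x_i)$. By exchangeability, the derivative of $L_0^{(s)}$ at $f$ in direction $g$ is $-(s-1)\mathbb E[g(X)\Psi_s(f;X)]$, where

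$$\Psi_s(f;x_1)=\int_0^\tau\!\!\int y_1y_2(\lambda_1w_2-\lambda_2w_1)\,\kappa_s(t;w_1+w_2)\,P(dx_2)\,dt. \tag{2.2}$$

**Lemma 1.** *Under (A1)–(A2), $L_0^{(s)}$ has a unique minimizer $f^{(s)}$ among bounded functions. It is the only bounded solution of $\Psi_s(f;\cdot)=0$. For every $c>0$, uniformly over $\|f\|_\infty\le c$,*

$$L_0^{(s)}(f)-L_0^{(s)}(f^{(s)})\asymp\operatorname{Var}_P(f-f^{(s)}).$$

**Proposition 1.** *Assume (A1)–(A2). Suppose that the classes $\mathcal F_n$ are uniformly bounded, that their sup-norm metric entropy is $o(n)$ at each fixed radius, and that their $L^2(P)$ distance from $f^{(s)}$ tends to zero. Then $\operatorname{Var}_P(\tilde f^{(s)}_n-f^{(s)})\to0$ in probability.*

Thus $f^{(s)}$ is what a sufficiently rich Cox-NN estimates. It can vary with $s$ in a qualitative way.

**Proposition 2.** *Let $X$ be uniform on $\{0,1\}$, let $\tau<1$, and let there be no censoring before $\tau$. For $G\in C_c^\infty(0,\tau)$ with small $C^2$ norm, set*

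$$y(t,x)=(1-t)\{1+(-1)^xG'(t)\}.$$

*Then the fitted log hazard ratio $f^{(s)}(1)-f^{(s)}(0)$ has the sign of $\int G(t)t^{s-2}dt$. In particular, its signs at any finitely many batch sizes can be prescribed arbitrarily.*

## 3 Batch-Size Invariance for Cox-NN

### 3.1 A Characterization of Proportional Hazards

**Theorem 1.** *Assume (A1)–(A2), and let $S\subseteq\{2,3,\dots\}$ satisfy $\sum_{s\in S}1/s=\infty$. Then $f^{(s)}$ is the same for all $s\in S$ if and only if hazards are proportional.*

**Remark 1.** The "if" direction is Lemma 1 of Zeng et al. (2024), extending Tarkhan and Simon (2024), and is visible in (2.2). The converse is the new result. It applies to $S=\{s_0,s_0+1,\dots\}$, so a non-proportional distribution has no batch size beyond which the target stays fixed. It also applies to the multiples of 32 and to the primes.

**Remark 2.** The flexibility of $f$ is essential. If the data distribution is invariant under $X\mapsto-X$, then zero is the best *linear* predictor at every batch size, whether or not hazards are proportional.

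**Remark 3.** The proof writes $\Psi_s$ as the $(s-2)$th moment of a function that does not depend on $s$. Müntz's theorem then gives a system of first-kind Volterra equations, one for each $x$. Their orders vary with $f(x)$, and all of them are coupled. We prove uniqueness for this system by an estimate of Carleman type.

### 3.2 A Test Based on Mini-batch Gradients

Let $\mathcal H$ be a sup-norm compact class of bounded functions, such as a Hölder ball. Let $g_1,g_2,\dots$ be the indicators of the boxes in $\mathbb R^d$ with rational corners. Write $U_{s,k}(f)$ for the derivative of $L_n^{(s)}$ at $f$ in direction $g_k$. Given $\varepsilon\in(0,1)$, reject unless some $f\in\mathcal H$ satisfies

$$U_{s,k}(f)^2\le\frac{2\log(4s^2k^2/\varepsilon)}{\lfloor n/s\rfloor}\qquad\text{for all } s\in S,\ s\le n,\ k\le n. \tag{3.1}$$

**Corollary 1.** *Under the assumptions of Theorem 1, the rejection probability is at most $\varepsilon$ for every $n$ under any Cox model with $f_0\in\mathcal H$. It tends to one whenever hazards are not proportional.*

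Other omnibus checks exist (Lin, Wei and Ying, 1993), and (3.1) is conservative. The corollary shows that the gradients of the training loss alone are enough to detect every violation.

## 4 Sparse Sets of Batch Sizes

Batch sizes are usually tuned by doubling, which Theorem 1 does not cover. Fix $P$ and a bounded $f$. Say that $S$ *certifies* $f$ if hazards are proportional for every distribution that satisfies (A1)–(A2), has covariate law $P$, and has $f^{(s)}=f$ for all $s\in S$.

Let $A$ be the essential range of $e^f/\operatorname{ess\,inf}e^f$. This is the set of fitted risks relative to the lowest one.

**Theorem 2.**

*(a) No finite set $S$ certifies $f$.*

*(b) If $A=\{1,2,\dots,m\}$ for some $m\ge1$, then $S$ certifies $f$ if and only if $\sum_{s\in S}1/s=\infty$.*

*(c) Suppose that $A$ is finite and contains a non-integer, or that $A=\{1,\alpha\}$ with an integer $\alpha\ge3$. Then every infinite $S$ certifies $f$.*

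Part (b) shows that the condition in Theorem 1 is sharp. For two arms, the three parts cover every case.

**Corollary 2.** *Let $X$ be binary, and let $S$ be infinite with $\sum_{s\in S}1/s<\infty$, for example $S=\{2,4,8,\dots\}$. Then $S$ certifies a fitted hazard ratio if and only if that ratio is not $1/2$, $1$ or $2$.*

**Remark 4.** The exceptions come from the binomial distribution. When $A=\{1,\dots,m\}$, a subject's contribution $Y(t)w(X)$ to the risk set can be binomial with $m$ trials. Contributions then add within one family, and each batch size imposes only one new linear constraint. For $m\ge2$ our examples use covariate-dependent censoring. At hazard ratio 1, Proposition 2 gives examples with no censoring before $\tau$.

## 5 Discussion

Under (A1)–(A2), the target of a deep Cox model is free of the batch size exactly when hazards are proportional. Otherwise, changing the batch size can change the function being estimated, and rescaling the learning rate cannot undo this. The batch size should then be reported as part of the model specification.

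Our results concern exact agreement of population targets. They do not bound the size of the disagreement from below, and we have not studied it numerically. Theorem 1 covers all bounded $f$, but the classification of sparse sets is incomplete beyond two risk levels. It remains open for infinite $A$, and for sets of three or more integers with a gap. Theorem 2(c) also relies on a positive fraction of subjects remaining at risk at $\tau$.

---

# Supplementary Material

## A Notation and Cited Results

We use three classical results.

- **Müntz's theorem** (Clarkson and Erdős, 1943; Borwein and Erdélyi, 1995, Chapter 4). Let $\Lambda$ be a set of positive integers. If $\sum_{k\in\Lambda}1/k=\infty$, the powers $z^k$, $k\in\Lambda$, span a dense subspace of $L^2[0,1]$. Otherwise these powers and the constants do not span a dense subspace of $C[a,b]$, for any $0<a<b$.
- **The weighted Hilbert transform** (Hunt, Muckenhoupt and Wheeden, 1973). Suppose that on every interval the product of the averages of a weight $\Omega$ and of $1/\Omega$ is at most $C_0$. Then the Hilbert transform is bounded on $L^2(\mathbb R,\Omega)$, with a bound depending only on $C_0$.
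- **Hoeffding's inequality** (Hoeffding, 1963). A U-statistic $U$ of order $s$ with kernel in $[-1,1]$ satisfies $\mathbb P(|U-\mathbb EU|>t)\le2\exp(-\lfloor n/s\rfloor t^2/2)$.

In Sections A and B, shift $f$ so that $1\le w\le W$ and $\operatorname{ess\,inf}w=1$.

Except in the explicit constructions, we measure time by $v=\mathbb P(T<t)$, which runs over $[0,v_*]$ with $v_*<1$. This change of time is bi-Lipschitz by (A2). Hence $y(v,x)\in[\delta,1]$ is Lipschitz in $v$, uniformly in $x$. Define

$$\rho(v,x)=\frac{\lambda(t|x)}{w(x)}\frac{dt}{dv},\qquad R(v;x_1,x_2)=\rho(v,x_1)-\rho(v,x_2),$$

$$\Phi_v(u)=\int y\,e^{-uw}dP,\qquad \bar\rho(v,u)=\frac{\int\rho\, y\,w\,e^{-uw}dP}{\int y\,w\,e^{-uw}dP}.$$

The function $R$ is bounded, and $R=0$ a.e. implies proportional hazards. Also $\mathbb Ee^{-uYw(X)}=v+\Phi_v(u)$.

Substituting $z=v+\Phi_v(u)$, with inverse $u=u(v,z)$, gives for every continuous $\psi$

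$$\int_0^{v_*}\!\!\int y_1y_2w_2R\int_0^\infty e^{-(w_1+w_2)u}\psi\{v+\Phi_v(u)\}\,du\,P(dx_2)\,dv=\int_0^1\psi(z)K(z,x_1)\,dz, \tag{A.1}$$

where

$$K(z,x)=\int_0^{z\wedge v_*}y(v,x)\,e^{-u(v,z)w(x)}\{\rho(v,x)-\bar\rho(v,u(v,z))\}\,dv \tag{A.2}$$

is bounded for $z\in[0,1]$. In particular, (2.1) and (2.2) give

$$\Psi_s(f;x)=w(x)\int_0^1z^{s-2}K(z,x)\,dz. \tag{A.3}$$

## B Proof of Theorems

### B.1 Proof of Theorem 1

Under proportional hazards, $\Psi_s(f_0;\cdot)=0$ for all $s$, so $f^{(s)}=f_0$ by Lemma 1.

Conversely, let $f^{(s)}=f$ for all $s\in S$. By (A.3) and Müntz's theorem, $K(\cdot,x)=0$ a.e. for almost every $x$. Thus (A.1) vanishes for every continuous $\psi$.

Let $v_0$ be the largest time such that $R=0$ a.e. for $v\le v_0$. Suppose that $v_0<v_*$. We show that $R$ vanishes beyond $v_0$, which is a contradiction.

**Step 1: a transformed equation.** Let $p=\sigma+i\eta$ with $\sigma$ large, and put $\zeta=p/|p|$. Define $u_p$ and a probability measure $\nu_p$ by

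$$\Phi_{v_0}(u_p)=1/|p|,\qquad \nu_p(dx)=|p|\,y(v_0,x)e^{-u_pw(x)}P(dx).$$

As $|p|\to\infty$ we have $u_p\to\infty$. For every $\epsilon>0$,

$$\nu_p(w>1+2\epsilon)\le\frac{e^{-\epsilon u_p}}{\delta\,P(w<1+\epsilon)}\to0 .$$

Consequently

$$\int(w-1)^2d\nu_p\to0,\qquad \frac{du_p}{d\log|p|}=\Big(\int w\,d\nu_p\Big)^{-1}\to1. \tag{B.1}$$

Fix a smooth function $\chi$ equal to 1 on $[0,(1+v_*)/2]$ and to 0 on $[1,\infty)$. Put

$$B(v,p,\beta)=\int_0^\infty e^{-\beta(u-u_p)}e^{-p\Phi_v(u)}\chi\{v+\Phi_v(u)\}\,du. \tag{B.2}$$

Take $\psi(z)=e^{-pz}\chi(z)$ in (A.1) and multiply by $|p|e^{w_1u_p}/y(v_0,x_1)$. This gives

$$\int\!\!\int_{v_0}^{v_*}b(v)e^{-pv}R\,dv\,\nu_p(dx_2)=0,\qquad b(v)=w_2\frac{y(v,x_1)y(v,x_2)}{y(v_0,x_1)y(v_0,x_2)}B(v,p,w_1+w_2).$$

Let $\hat R_v(p;x_1,x_2)=\int_v^{v_*}e^{-pt}R(t;x_1,x_2)\,dt$. Integration by parts yields

$$\int\Big\{b(v_0)\hat R_{v_0}+\int_{v_0}^{v_*}\partial_vb(v)\,\hat R_v\,dv\Big\}\nu_p(dx_2)=0. \tag{B.3}$$

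By Lemma 2 below, $|\partial_vb|\le C$ and

$$b(v_0)=\Gamma(w_1+1)\zeta^{-w_1-1}+O(w_2-1)+o(1),$$

uniformly as $|p|\to\infty$. The leading term does not depend on $x_2$, and its modulus is at least one.

Put $\bar R_p(x_1)=\int\hat R_{v_0}\,\nu_p(dx_2)$. By (B.1), (B.3) and the Cauchy–Schwarz inequality,

$$|\bar R_p(x_1)|\le o(1)\|\hat R_{v_0}(p;x_1,\cdot)\|_{L^2(\nu_p)}+C\int_{v_0}^{v_*}\|\hat R_v(p;x_1,\cdot)\|_{L^2(\nu_p)}\,dv. \tag{B.4}$$

**Step 2: an estimate at each frequency.** We replace $\nu_p$ by a larger measure that varies slowly with $p$. Let $\mu_p$ have $P$-density

$$\ell_p(x)=|p|\,y(v_0,x)\exp\{-u_p\min(w(x),9/8)\}.$$

Then $\mu_p\ge\nu_p$. By (B.1), its mass is at most $1+|p|e^{-9u_p/8}\le2$ for large $|p|$.

Let $N_v(p)$ be the norm of $\hat R_v(p;\cdot,\cdot)$ in $L^2(\mu_p\otimes\mu_p)$. Since $R$ is a difference, $\hat R_{v_0}=\bar R_p(x_1)-\bar R_p(x_2)$. Hence $N_{v_0}\le2\sqrt2\,\|\bar R_p\|_{L^2(\mu_p)}$. Take $L^2(\mu_p)$ norms in (B.4) and absorb the $o(1)$ term. For all sufficiently large $\sigma$ and all $\eta$, we obtain

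$$N_{v_0}(p)\le C\int_{v_0}^{v_*}N_v(p)\,dv. \tag{B.5}$$

**Step 3: integration over frequencies.** Put $\Omega=|p|^{-1/4}\ell_p(x_1)\ell_p(x_2)$. By (B.1), $d\log\ell_p/d\log|p|\in[-1/8,1/8]$ for large $|p|$. Therefore $d\log\Omega/d\log|p|\in[-1/2,0]$, and

$$c|p|^{-1/2}\le\Omega\le C \tag{B.6}$$

uniformly in $x_1,x_2$.

For fixed $\sigma,x_1,x_2$, the weight $\Omega$ is even in $\eta$ and nonincreasing in $|\eta|$, while $|\eta|^{1/2}\Omega$ is nondecreasing in $|\eta|$. Consider an interval on which $\sup|\eta|=\eta_0$. The average of $\Omega$ over it is at most $4\Omega(\eta_0)$, and the average of $1/\Omega$ is at most $1/\Omega(\eta_0)$. So the Hilbert transform is bounded on $L^2(\Omega\,d\eta)$ by an absolute constant.

Define

$$J_v^2=\int|p|^{-1/4}N_v(p)^2d\eta=\iiint|\hat R_v|^2\,\Omega\,d\eta\,dP\,dP.$$

As a function of $\eta$, $\hat R_v$ is the Fourier transform of $e^{-\sigma t}R(t)I(v\le t\le v_*)$. Multiplication by the indicator of a half-line acts on Fourier transforms, up to modulation, as a linear combination of the identity and the Hilbert transform. Hence $J_v\le CJ_{v_0}$ for $v\ge v_0$. Plancherel's theorem and (B.6) also give $J_v\le Ce^{-\sigma v}$.

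By (B.5) and Minkowski's inequality, for every $\epsilon>0$,

$$J_{v_0}\le C\int_{v_0}^{v_*}J_v\,dv\le C\epsilon J_{v_0}+Ce^{-\sigma(v_0+\epsilon)}.$$

The constants do not depend on $\sigma$ or $\epsilon$. Fixing a small $\epsilon$, we conclude that $J_{v_0}\le Ce^{-\sigma(v_0+\epsilon)}$.

**Step 4: conclusion.** The primitive $F(v)=\int_0^{v\wedge v_*}R(t)\,dt$ has Laplace transform $\hat R_{v_0}/p$. By Plancherel's theorem and the lower bound in (B.6),

$$\iint\!\int_0^{v_0+\epsilon/2}F^2\,dv\,dP\,dP\le Ce^{2\sigma(v_0+\epsilon/2)}J_{v_0}^2\le Ce^{-\sigma\epsilon}.$$

Letting $\sigma\to\infty$ shows that $R=0$ a.e. for $v\le v_0+\epsilon/2$. This contradicts the choice of $v_0$. ∎

### B.2 Proof of Theorem 2(a) and (b)

We work in the original time $t$. Choose $y$ with $y(0,x)=1$ and with $-\partial_t\log y$ bounded above and away from zero. Choose nonconstant functions $g(x)$ and $h(t)$ with $|g|\le1$ and $|h|\le1/2$. For small $\epsilon>0$, the hazards

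$$\lambda(t|x)=\epsilon w(x)\{1+h(t)g(x)\},\qquad\lambda_C=-\partial_t\log y-\lambda$$

satisfy (A2), have at-risk function $y$, and are not proportional. By (2.2), $f^{(s)}=f$ provided that

$$\int_0^\tau h(t)\,y_1y_2\,\kappa_s(t;w_1+w_2)\,dt=0\quad\text{for all }x_1,x_2. \tag{B.7}$$

*(a)* Take $y=e^{-t}$. Then $y_1y_2\kappa_s$ is a polynomial of degree at most $s$ in $e^{-t}$. Choose $h\ne0$ orthogonal to $e^{-kt}$ for $0\le k\le\max S$.

*(b)* Sufficiency follows from Theorem 1. For necessity, suppose that $\sum_{s\in S}1/s<\infty$. Put

$$\pi_k(t)=\binom mk(1-t)^kt^{m-k},\qquad1\le k\le m.$$

Each $\pi_k$ has negative derivative on $(1-1/m,1)$. Choose $t_0$ in this interval with $\pi_k(t_0)<P(w=k)$ for all $k$, and rescale time so that $t_0<\tau<1$.

On $\{w=k\}$, let $y(t,x)=\pi_k(t)/P(w=k)$ for $t\in[t_0,\tau]$, and interpolate $\log y$ linearly on $[0,t_0]$. For $t\ge t_0$ we have $\mathbb Ee^{-uY(t)w(X)}=\{t+(1-t)e^{-u}\}^m$. Therefore

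$$\pi_j\pi_k\,\kappa_s(t;j+k)=\binom mj\binom mk t^{2m-j-k}\int_t^1(z-t)^{j+k-1}z^{m(s-2)}dz.$$

Writing $\int_t^1=\int_0^1-\int_0^t$ shows that this is a polynomial of degree less than $2m$ plus a multiple of $t^{ms}$.

By Müntz's theorem, some nonzero signed measure with compact support in $(t_0,\tau)$ annihilates $1,t,\dots,t^{2m-1}$ and all $t^{ms}$ with $s\in S$. Convolve it multiplicatively with a sufficiently narrow smooth bump at 1, and rescale. The result is a nonzero $h\in C_c^\infty(t_0,\tau)$ that annihilates the same powers. It satisfies (B.7) for every $s\in S$. ∎

### B.3 Proof of Theorem 2(c)

For $a\in A$, put

$$\pi_a(v)=\int_{w=a}y\,dP,\qquad\rho_a(v)=\pi_a^{-1}\int_{w=a}\rho\,y\,dP.$$

Each $\pi_a$ is Lipschitz and bounded away from zero. Subtracting $\rho_1(v)$ from $\rho(v,x)$ changes neither $R$ nor $K$. We may thus assume $\rho_1=0$, and we must show that $\rho=0$.

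For $z>v$, let $\xi=\xi(v,z)>0$ solve $\sum_a\pi_a(v)\xi^a=z-v$. The integrand of (A.2) is then

$$y\,\xi^{w}(\rho-\bar\rho),\qquad\bar\rho=\frac{\sum_aa\pi_a\rho_a\xi^a}{\sum_aa\pi_a\xi^a}. \tag{B.8}$$

Let $v_1$ be the smallest time such that $\rho=0$ a.e. for $v>v_1$. Suppose that $v_1>0$. For almost every $x$, formula (A.2) defines a real-analytic function of $z\in(v_1,\infty)$, an interval that contains 1.

If this function is not identically zero, then just to the left of 1 it has constant sign and modulus at least $c(1-z)^k$ for some $k$. The integral in (A.3) then has modulus at least $c's^{-k-1}$ for all large $s$. That is impossible because $S$ is infinite. Hence

$$K(z,x)=0\quad\text{for all }z>v_1\text{ and almost every }x. \tag{B.9}$$

**Case 1: $A$ contains a non-integer.** Put $q=z-v$ and $\xi=qg$, so that

$$\pi_1g+\sum_{a>1}\pi_aq^{a-1}g^a=1.$$

By the analytic implicit function theorem, $g$ is a power series in the variables $q^{a-1}$, $a\in A\setminus\{1\}$, with a radius of convergence uniform in $v$. So (B.8) equals

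$$\sum_{\mathbf k}c_{\mathbf k}(v,x)\,q^{\beta_{\mathbf k}}=y\,\pi_1^{-w}q^w\Big\{\rho-\sum_{a>1}\pi_a\pi_1^{-a}(w\rho+a\rho_a)\,q^{a-1}+\cdots\Big\}. \tag{B.10}$$

Here $\mathbf k=(k_a)$ is a multi-index, $\beta_{\mathbf k}=w(x)+\sum_ak_a(a-1)$, and the omitted terms have $|\mathbf k|\ge2$. The coefficients are real, and $|c_{\mathbf k}|\le C^{1+|\mathbf k|}\|\rho(v,\cdot)\|_\infty$.

Choose $\epsilon_0<v_1/2$ so that the series converges absolutely for $|q|\le3\epsilon_0$. Split the integral over $[0,v_1]$ in (B.9) at $v_1-2\epsilon_0$.

- The earlier part is holomorphic near the segment $[v_1-\epsilon_0,v_1+\epsilon_0]$, and it is real on that segment.
- The later part, with principal powers, is holomorphic in the disc $|z-v_1|<\epsilon_0$ cut along $(-\infty,v_1]$. It extends continuously to the cut from above.

By (B.9) and analytic continuation, their sum vanishes on the upper side of the cut. Taking imaginary parts gives, for $v\in(v_1-\epsilon_0,v_1)$,

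$$\int_v^{v_1}\sum_{\mathbf k}\sin(\pi\beta_{\mathbf k})\,c_{\mathbf k}(t,x)\,(t-v)^{\beta_{\mathbf k}}\,dt=0.$$

Let $\|\rho\|_\epsilon$ be the essential supremum of $|\rho|$ over $v\in(v_1-\epsilon,v_1)$ and all $x$. Apply Lemma 3 below with $\gamma(v)=v$. The exponents form a discrete set, so on this interval the coefficient of the smallest non-integer exponent is $o(1)\|\rho\|_\epsilon$ as $\epsilon\to0$.

Let $\alpha$ be the smallest non-integer in $A$. There are two possibilities.

- If $w(x)$ is not an integer, that exponent is $w(x)$. Then (B.10) gives $|\rho|\le o(1)\|\rho\|_\epsilon$. In particular, $|\rho_\alpha|\le o(1)\|\rho\|_\epsilon$.
- If $w(x)$ is an integer, that exponent is $w(x)+\alpha-1$, and it arises only from the linear term in $q^{\alpha-1}$. Then (B.10) gives $|w\rho+\alpha\rho_\alpha|\le o(1)\|\rho\|_\epsilon$.

Together these give $\|\rho\|_\epsilon\le o(1)\|\rho\|_\epsilon$. So $\|\rho\|_\epsilon=0$ for small $\epsilon$, which contradicts the choice of $v_1$.

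**Case 2: $A=\{1,\alpha\}$ with an integer $\alpha\ge3$.** We use the following claim.

*Claim.* If $k\ge1$ is an integer, $h$ is bounded, and $F(z)=\int_0^{v_*}h(v)\xi(v,z)^kdv$ is constant for $z>v_*$, then $h=0$ a.e.

Integrating (B.9) over $\{w=1\}$ gives $\int_0^{v_*}\pi_1\pi_\alpha\rho_\alpha\,\xi^\alpha\partial_z\xi\,dv=0$ for $z>v_*$. The claim with $k=\alpha+1$ gives $\rho_\alpha=0$, and hence $\bar\rho=0$. The claim with $k=w(x)$ and $h=y\rho$ then gives $\rho=0$, as required.

To prove the claim, suppose that $h\ne0$, and now let $v_1>0$ be the right endpoint of its essential support. Put $\omega=e^{i\pi/(\alpha-1)}$, which is not real because $\alpha\ge3$. With $r=(\pi_1/\pi_\alpha)^{1/(\alpha-1)}$, we have

$$\xi(v,z)=r\,\Xi\Big(\frac{z-v}{\pi_1r}\Big),\qquad\text{where }\ \Xi(q)+\Xi(q)^\alpha=q,\quad\Xi(0)=0.$$

The critical values of $\Xi+\Xi^\alpha$ have a common modulus, and their arguments are odd multiples of $\pi/(\alpha-1)$. So $\Xi$ is holomorphic in the open disc of that radius and in the sector $|\arg q|<\pi/(\alpha-1)$.

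For real $b$, the value $\Xi=\omega b$ corresponds to $q=\omega(b-b^\alpha)$. Thus along the edge of the sector, $\Xi$ reaches the simple, nonzero critical point $\omega\alpha^{-1/(\alpha-1)}$. It follows that, within a fixed distance of a point $\gamma(v)$,

$$\xi(v,z)^k=\sum_{j\ge0}c_j(v)\{\gamma(v)-z\}^{j/2},\qquad\gamma(v)=v+\omega c(v). \tag{B.11}$$

Here $c(v)$ is a positive constant multiple of $\pi_1r$, so it is Lipschitz. Also $|c_j|\le C^{1+j}$, and $|c_1|$ is bounded away from zero.

Take $L>\operatorname{Lip}(c)$ and a small $\epsilon_0$, and consider the parallelogram

$$\Pi=\{a+\omega b:\ |a-v_1|<\epsilon_0,\ |b-c(v_1)|<L\epsilon_0\}.$$

By continuation through the sector with vertex $v_1$, $F$ is constant on the part of $\Pi$ where $a>v_1$. The contribution of $v\le v_1-\epsilon_0$ is holomorphic on all of $\Pi$. By (B.11), the remaining contribution continues to $\Pi$ slit along the arc $\gamma((v_1-\epsilon_0,v_1])$. So $F$ equals the same constant on both sides of the slit.

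Let $\mathbb H=\{a+\omega b:a>0,\ b\in\mathbb R\}$. At a point $z=\gamma(v)$ of the slit, $\gamma(t)-z$ lies in $\mathbb H$ for $t>v$ and in $-\mathbb H$ for $t<v$. The two sides of the slit use square roots cut along the opposite rays $\pm\omega[0,\infty)$. These agree on $-\mathbb H$, and on $\mathbb H$ they are the principal root and its negative. Subtracting the two boundary values of $F$ gives

$$\int_v^{v_1}h(t)\sum_{j\text{ odd}}c_j(t)\{\gamma(t)-\gamma(v)\}^{j/2}dt=0.$$

Lemma 3 now gives $\|h\|_\epsilon\le o(1)\|h\|_\epsilon$. So $h$ vanishes near $v_1$, a contradiction. ∎

Corollary 2 follows from parts (b) and (c), since a hazard ratio $\alpha$ corresponds to $A=\{1,\max(\alpha,1/\alpha)\}$.

## C Technical Lemmas and Remaining Proofs

### C.1 Proof of Lemma 1

The loss is convex. Keeping only one other subject in each risk set shows that, for mean-zero $f$,

$$L_0^{(s)}(f)\ge\frac{\tau\delta^2}{M}\,\mathbb E\{f(X_2)-f(X_1)\}_+\ge\frac{\tau\delta^2}{2M}\,\mathbb E|f(X)|.$$

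We may therefore restrict attention to functions with $\mathbb E|f|\le C$. Let $f_b$ be the truncation of such an $f$ to $[-b,b]$, and put $w=e^{f_b}$. By exchangeability,

$$(s-1)\Psi_s(f_b;x)=\int_0^\tau y(t,x)\,\mathbb E\Big[\frac{\lambda(t|x)V-w(x)\Lambda}{w(x)+V}\Big]dt,$$

where $V=\sum_{j=2}^sY_j(t)w(X_j)$ and $\Lambda=\sum_{j=2}^sY_j(t)\lambda(t|X_j)$. The ratio is bounded by $sM$ in modulus and vanishes when $V=0$. Also $\mathbb P(V>0)\ge\delta$.

Outside an event of probability at most $2sC/b$, we have $|f_b(X_j)|\le b/2$ for all $j\ge2$. If in addition $V>0$, then as $b\to\infty$ the ratio is at most $-1/M+o(1)$ where $f_b(x)=b$, and at least $1/M-o(1)$ where $f_b(x)=-b$. Hence one fixed large $b$ gives $\Psi_s(f_b;\cdot)(f-f_b)\le0$ for all such $f$. By convexity, $L_0^{(s)}(f)\ge L_0^{(s)}(f_b)$.

On the weakly compact set $\{|f|\le b\}\subset L^2(P)$ the loss is convex and continuous, so it attains its minimum. By convexity again, the minimizers over all bounded functions are exactly the solutions of $\Psi_s=0$.

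Finally, as in Lemma 1 of Zeng et al. (2024), the second derivative in direction $g$ is an expected weighted variance of $g$ over the risk set. On bounded sets of $f$, the weights of subjects at risk are bounded above and below. By (A2), this derivative is therefore comparable to $\mathbb E\{g(X_1)-g(X_2)\}^2=2\operatorname{Var}_P(g)$. Taylor's theorem gives uniqueness and the stated bound. ∎

### C.2 Lemma 2

**Lemma 2.** *For large $|p|$, the function $B$ in (B.2) is bounded and Lipschitz in $v\in[v_0,v_*]$. Moreover, $B(v_0,p,\beta)-\Gamma(\beta)\zeta^{-\beta}\to0$ as $|p|\to\infty$. Both statements are uniform over $\operatorname{Re}p>0$ and $\beta\in[2,2W]$.*

*Proof.* Put $Q(h)=|p|\Phi_v(u_p+h)$. Since $\chi$ vanishes on $[1,\infty)$,

$$B=\int_{\mathbb R}e^{-\beta h}e^{-\zeta Q(h)}\chi\{v+Q(h)/|p|\}\,dh.$$

The bounds on $w$, $y$ and $\partial_vy$ give

$$\delta\le Q(0)\le\delta^{-1},\qquad Q\le-Q'\le WQ,\qquad|Q^{(k)}|+|\partial_vQ^{(k)}|\le C_kQ.$$

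Use a smooth partition of unity by integer translates to write $B=\sum_{j\in\mathbb Z}B_j$, where the $j$th integrand is supported in $[j-1,j+1]$. For $j\ge0$, the bound $|e^{-\zeta Q}|\le1$ gives $|B_j|+|\partial_vB_j|\le Ce^{-2j}$.

For $j<0$, integrate by parts $N\ge2W+2$ times, using $e^{-\zeta Q}=-(\zeta Q')^{-1}\partial_he^{-\zeta Q}$. All derivatives of $1/Q'$ are $O(1/Q)$, and all derivatives of the cutoff are bounded. Differentiation in $v$ costs one factor $O(Q)$. Since $Q(j)\ge\delta e^{|j|}$,

$$|B_j|+|\partial_vB_j|\le Ce^{\beta|j|}Q(j)^{1-N}\le Ce^{-|j|}.$$

Summing over $j$ proves the first statement.

At $v=v_0$, (B.1) gives $Q(h)=\int e^{-hw}d\nu_p\to e^{-h}$ locally uniformly, and the cutoff is eventually 1 on each compact set. The same bounds on the pieces hold when $Q=e^{-h}$ and $\chi=1$. In that case the integral equals $\int_0^\infty q^{\beta-1}e^{-\zeta q}dq=\Gamma(\beta)\zeta^{-\beta}$. Comparing the two sums term by term proves the second statement. ∎

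### C.3 Lemma 3

This is Abel's classical inversion (see Gorenflo and Vessella, 1991), carried out along a curve.

**Lemma 3.** *Let $\gamma(v)=v+\omega c(v)$ on $(v_1-\epsilon,v_1)$, where $\omega\notin\mathbb R$ and $c$ is real and Lipschitz. Let $\beta>0$. There is a constant $C$, depending only on $\beta$, $\omega$ and $\operatorname{Lip}(c)$, with the following property. Suppose that $\eta_j>0$, that $g_0,g_1,\dots$ are bounded and measurable, and that $E:=\sum_{j\ge1}(C\epsilon)^{\eta_j}\|g_j\|_\infty<\infty$. If, with principal powers,*

$$\int_v^{v_1}\Big[\{\gamma(t)-\gamma(v)\}^\beta g_0(t)+\sum_{j\ge1}\{\gamma(t)-\gamma(v)\}^{\beta+\eta_j}g_j(t)\Big]dt=0$$

*for all $v$ in the interval, then $\|g_0\|_\infty\le CE$.*

*Proof.* The map $\gamma$ is bi-Lipschitz, say with constant $L\ge1$. For $t>v$, the chord $\gamma(t)-\gamma(v)$ lies in the half-plane $\mathbb H=\{a+\omega b:a>0,\ b\in\mathbb R\}$, on which principal powers are holomorphic. For $a>0$, define

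$$I^ag(v)=\frac1{\Gamma(a)}\int_v^{v_1}\{\gamma(t)-\gamma(v)\}^{a-1}g(t)\gamma'(t)\,dt.$$

The open arc from $\gamma(v)$ to $\gamma(t)$ lies in the convex strip $(\gamma(v)+\mathbb H)\cap(\gamma(t)-\mathbb H)$. By Cauchy's theorem, a beta integral along this arc equals the one along its chord. Fubini's theorem then gives $I^aI^b=I^{a+b}$. Since $(I^1g)'=-g\gamma'$, the operator $I^1$ is injective, and therefore so is every $I^a$.

We may thus cancel $I^{\beta+1}$ in the hypothesis and obtain

$$\Gamma(\beta+1)\,g_0/\gamma'=-\sum_{j\ge1}\Gamma(\beta+\eta_j+1)\,I^{\eta_j}(g_j/\gamma').$$

The conclusion follows from the bounds

$$\|I^\eta(g/\gamma')\|_\infty\le\frac{L^{1+\eta}\epsilon^\eta\|g\|_\infty}{\Gamma(\eta+1)},\qquad\frac{\Gamma(\beta+\eta+1)}{\Gamma(\eta+1)}\le C_\beta2^\eta. \qquad ∎$$

### C.4 Proofs of Propositions 1 and 2 and Corollary 1

*Proposition 1.* On $\mathcal F_n$, the batch loss is uniformly bounded and 2-Lipschitz in the sup norm. Hoeffding's inequality and a union bound over a net give $\sup_{\mathcal F_n}|L_n^{(s)}-L_0^{(s)}|\to0$ in probability. Lemma 1 and the approximation assumption complete the proof. ∎

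*Proposition 2.* Assumption (A2) holds when $G$ is small. We have $\mathbb P(T\ge t)=1-t$, so at $f=0$,

$$\kappa_s(t;2)=(1-t)^{-2}\int_t^1(z-t)z^{s-2}dz.$$

Also $y(t,0)y(t,1)\{\lambda(t|1)-\lambda(t|0)\}=2(1-t)^2G''(t)$. Two integrations by parts in (2.2) give $\Psi_s(0;1)=\int G(t)t^{s-2}dt$. By strict convexity, the fitted log hazard ratio has the sign of $\Psi_s(0;1)$. The monomials are linearly independent, so finitely many of these signs can be prescribed. ∎

*Corollary 1.* The kernel of $U_{s,k}(f)$ lies in $[-1,1]$. Under the Cox model it has mean zero at $f_0$. By Hoeffding's inequality, $f_0$ violates (3.1) with probability at most $\sum_{s\ge2}\sum_{k\ge1}\varepsilon/(2s^2k^2)<\varepsilon$.

If hazards are not proportional, Theorem 1 and Lemma 1 show that every $f\in\mathcal H$ has $\mathbb EU_{s,k}(f)\ne0$ for some $s\in S$ and some $k$. The kernels are Lipschitz in $f$ in the sup norm. By compactness, there are finitely many pairs $(s,k)$ over which $\max|\mathbb EU_{s,k}(f)|$ is bounded away from zero on $\mathcal H$. For these pairs, $U_{s,k}$ converges in probability to its mean uniformly on $\mathcal H$, while the thresholds in (3.1) tend to zero. ∎
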